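\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\ex}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\reals}{\mathbb R}
\newcommand{\Clr}{C_{\mathrm{lr}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}

\title{Residual-variance Quantile Methods\\ for Experts and Combinatorial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Squint algorithm of Koolen and Van Erven bounds the regret against a set of experts by the square root of a product: the average variance of these experts times their complexity under a prior. This product ignores correlation between experts. We show that it can be split in two. The complexity multiplies only the variance that remains after the experts' common factors have been regressed out. The number of factors and the cost of tuning the learning rate multiply only the variance of the averaged expert.

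A single algorithm achieves this for every number of factors, on every loss sequence, without being told the factors. Its bound is never worse than Squint's by more than a constant factor, and it can be better by a power of the horizon. For every symmetric family of experts we prove a lower bound that matches our trade-off up to one logarithm. In combinatorial games the method removes the dimension factor from the main tuning term.
\end{abstract}

\section{Introduction}
We consider the \emph{hedge setting} \citep{FS97}. In round $t$ the learner chooses a distribution $w_t$ on $K$ experts, sees losses $\ell_t\in[0,1]^K$, and pays $w_t^\top\ell_t$. The instantaneous regret to expert $k$ is $r_t^k=w_t^\top\ell_t-\ell_t^k$. For a comparator distribution $q$ on experts, define
\[
R_T^q=\sum_{t=1}^T \ex_{q(k)}[r_t^k],\qquad
V_T^q=\sum_{t=1}^T \ex_{q(k)}\big[(r_t^k)^2\big],\qquad
W_T^q=\sum_{t=1}^T \big(\ex_{q(k)}[r_t^k]\big)^2 .
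\]
These are the regret, the average of the (uncentered) variances, and the variance of the average. By Jensen's inequality $W_T^q\le V_T^q\le T$. A superscript $k$ stands for the point mass on $k$. We fix a prior $\pi$ with full support and write $\KL(q)$ for the relative entropy $\KL(q\|\pi)$.

The \emph{Squint} algorithm of \citet[Theorem~4]{KvE15} guarantees
\begin{equation}\label{eq:squint}
R_T^q~\prec~\sqrt{V_T^q\big(\KL(q)+\Clr\big)} ,
\end{equation}
where $\Clr$, of order $\ln\ln T$, is the cost of tuning the learning rate. In this introduction $\prec$ hides constant factors and additive complexity terms. They state the result for $q=\pi(\cdot|\cK)$ with $\cK$ a set of experts, so that $\KL(q)=-\ln\pi(\cK)$; see \citet{Ora26} for general $q$. The bound is called second-order because it involves $V_T^q$, and a quantile bound because it involves $\pi(\cK)$.

Large pools of experts are often strongly correlated, and \eqref{eq:squint} then charges too much in two ways. It multiplies all of an expert's variance by the complexity, including the part that is shared with the rest of the pool. It also counts fluctuations that cancel when the experts in $\cK$ are averaged. The \emph{MetaGrad} algorithm of \citet{vEK16} does see this cancellation, and guarantees
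\begin{equation}\label{eq:metagrad}
R_T^q~\prec~\sqrt{W_T^q\,K\ln T},
\end{equation}
but its complexity term is linear in $K$ where Squint's is logarithmic.

\paragraph{First Contribution}
We introduce \emph{Factor Squint}, which guarantees
\begin{equation}\label{eq:intro.main}
R_T^q~\prec~\sqrt{V_T^q(\lambda)\KL(q)}+\sqrt{W_T^q\big(D_T(\lambda)+\Clr\big)}
\qquad\text{for all $T$, $q$ and $\lambda\in[1,T]$}
\end{equation}
(Theorem~\ref{thm:ridge}). Here $V_T^q(\lambda)\le V_T^q$ is the variance left after a ridge regression, with parameter $\lambda$, of each expert on the whole pool. The quantity $D_T(\lambda)$ is the effective number of factors used by this regression. Since $D_T(T)\le1$, the choice $\lambda=T$ already implies \eqref{eq:squint}. Smaller values of $\lambda$ remove more variance from the first term and add factors to the second.

The factors in \eqref{eq:intro.main} are principal components under the prior. The same algorithm also competes with the best factors in hindsight. If every expert's loss sequence is within Euclidean distance $\sigma\ge1$ of a common $d$-dimensional affine subspace of $\reals^T$, then
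\begin{equation}\label{eq:intro.width}
R_T^q~\prec~\sigma\big(\KL(q)+1\big)+\sqrt{W_T^q\,(d+1)\ln T}
\end{equation}
(Theorem~\ref{thm:balance}). For the uniform prior and $d=K$ this gives \eqref{eq:metagrad}.

Between the two ends, the gains can be polynomial. We exhibit sequences on which Squint has regret of order $T^{3/4}$ while Factor Squint has regret $O(\sqrt{T\ln T})$. With only $T+1$ experts, \eqref{eq:intro.main} gives regret $O((T\ln T)^{1/3})$ for online isotonic regression, where \eqref{eq:squint} gives order $\sqrt T$ at best. We also prove that the trade-off \eqref{eq:intro.width} is optimal up to a factor $\ln(KT)$ for each symmetric family of experts separately (Theorem~\ref{thm:lower}), and that its exponent on $\KL(q)$ cannot be reduced.

\paragraph{Combinatorial games}
In a combinatorial game the learner plays in the convex hull of a class of concepts in $\{0,1\}^K$, such as paths or spanning trees. For this setting \citet[Theorem~8]{KvE15} give the algorithm Component iProd, with regret
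\[
R_T^v~\prec~\sqrt{V_T^v\big(\Delta(v)+K\Clr\big)} .
\]
Here $V_T^v$ is a sum of coordinate variances and $\Delta(v)$ is a relative entropy to the prior. They ask whether the factor $K$ in front of $\Clr$ can be avoided.

\paragraph{Second Contribution}
We obtain
\[
R_T^v~\prec~\sqrt{V_T^v\Delta(v)}+\sqrt{W_T^v\Clr},
\]
where $W_T^v$ is the variance of $v$ as a whole (Theorem~\ref{thm:comb}). We always have $W_T^v\le KV_T^v$, and the factor $K$ reappears in the main term only to the extent that the coordinates move together.

\subsection{Related work}
Second-order bounds in terms of $r_t^k$ are due to \citet{GSvE14}, and quantile bounds to \citet{CFH09}. Since Squint, \citet{MKvE19} have removed the need to know the loss range. \citet{OP16}, \citet{NBCOR21} and \citet{Ora26} remove $\Clr$, with $T$ in place of the variance. \citet{FRS15} and \citet{CLW21} use the comparator's squared losses or squared prediction errors. \citet{FHPQW26} and \citet{Luo26} use a single variance that is shared by all experts. All these bounds multiply one scalar variance by the complexity, as \eqref{eq:squint} does. We refine \eqref{eq:squint} itself, and do not claim to subsume these variants.

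Correlation is exploited by the Online Newton Step \citep{HAK07}, by MetaGrad, and by their sketched versions \citep{LACL16,vEKvdH21}. The sketched bounds pay for a spectral tail that is a \emph{sum} of residual variances over all $K$ experts, whereas we pay for an average or a maximum. \citet{HKLM16} and \citet{KL17} study adversarial losses of exactly low rank, and the former also treat approximate rank for stochastic losses. \citet{FRS17} bound the regret by the empirical Rademacher complexity times factors logarithmic in $K$, without localizing by $W_T^q$. In batch regression, \citet{DHL17} improve Lasso bounds using the distance of the covariates to a low-dimensional subspace, which is close in spirit to \eqref{eq:intro.width}.

We use several known techniques. The weights that combine learning rates come from Squint and MetaGrad. Adding a Newton-type quadratic to a second regularizer appears in \citet{LWZ18}, and running an inner learner inside a bet appears in \citet{CS19}. Charging an entropic learner only for the error of a hint goes back to \citet{RS13} and \citet{SL14}. The new step is that our hint is chosen \emph{after} the losses have been revealed, and is paid for by the curvature of $W_T^q$.

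\paragraph{Outline}
Section~\ref{sec:method} defines Factor Squint and analyzes its potential. Section~\ref{sec:rules} supplies two rules for choosing the hints and states the main theorems. Section~\ref{sec:gains} gives consequences and lower bounds, Section~\ref{sec:comb} treats combinatorial games, and Section~\ref{sec:conclusion} lists open questions.

\section{\emph{Factor Squint}: a Residual-variance Method for Experts}\label{sec:method}
We write $r_t\in[-1,1]^K$ for the regret vector of round $t$, which satisfies $w_t^\top r_t=0$. We call $r^k=(r_1^k,\ldots,r_T^k)\in\reals^T$ the \emph{trajectory} of expert $k$. Norms are Euclidean.

The basic component is a \emph{splitting rule} with a rate $\eta>0$. Before round $t$, the rule names a set $\cA_t\subseteq\cA_{t-1}$ of active experts, where $\cA_0$ contains all experts. After seeing $r_t$, it picks coefficients $a_t\in\reals^t$. These split $r_t$ into a hint and a residual $z_t$:
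\begin{equation}\label{eq:split}
r_t=\sum_{s=1}^t a_{t,s}\,r_s+z_t,
\qquad\text{subject to $\eta|z_t^k|\le\tfrac12$ for all $k\in\cA_t$.}
\end{equation}
Let $\cQ_t$ be the set of distributions supported on $\cA_t$. The residual variance and the cost of the rule are
\[
U_T^q=\sum_{t=1}^T\ex_{q(k)}\big[(z_t^k)^2\big]
\qquad\text{and}\qquad
N_T=\sum_{t=1}^T\|a_t\|^2 .
\]
For example, $a_t=0$ is free and leaves $z_t=r_t$. The $t$-th unit vector $a_t=e_t$ leaves no residual and costs $1$. If $r_t$ has occurred $n$ times so far, then averaging these occurrences leaves no residual and costs only $1/n$.

A \emph{module} $m$ is a splitting rule together with a second rate $\kappa\in(0,1/2]$. It scores a distribution $q$ by the strictly concave function
\begin{equation}\label{eq:score}
J_T(q)=\kappa R_T^q-\kappa^2W_T^q-N_T-2\kappa\Big(\eta U_T^q+\frac{\KL(q)}{\eta}\Big),
\end{equation}
and proposes the maximizer $p_{T+1}$ of $J_T$ over $\cQ_{T+1}$. Given a prior $\gamma$ on modules, the potential and the weights of \emph{Factor Squint} are
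\begin{align}\label{eq:alg}
\Phi_T&=\ex_{\gamma(m)}\Big[\max_{q\in\cQ_T}e^{J_T(q)}\Big],
&
w_{T+1}&=\frac{\ex_{\gamma(m)}\big[e^{J_T(p_{T+1})}\,\kappa\,p_{T+1}\big]}{\ex_{\gamma(m)}\big[e^{J_T(p_{T+1})}\,\kappa\big]} .
\end{align}
Everything inside the expectations depends on $m$. A module whose set of distributions is empty contributes zero. Our prior will include modules that keep all experts active, so the denominator is positive.

To see what the potential is for, suppose that $\Phi_T\le1$. Then $J_T(q)\le-\ln\gamma(m)$ for every module $m$ and every $q\in\cQ_T$, which reads
\begin{equation}\label{eq:generic}
R_T^q~\le~\Big(\kappa W_T^q+\frac{N_T-\ln\gamma(m)}{\kappa}\Big)+2\Big(\eta U_T^q+\frac{\KL(q)}{\eta}\Big).
\end{equation}
The two brackets can be tuned separately, and they become the two square roots in \eqref{eq:intro.main}. The next lemma shows that the potential is indeed at most $1$.

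\begin{lemma}\label{lem:potential}
On every loss sequence, Factor Squint \eqref{eq:alg} satisfies $\Phi_T\le\cdots\le\Phi_0\le1$.
\end{lemma}
\begin{proof}
We use two standard inequalities. The first is \citep[Lemma~2.4]{CBL06}
\begin{equation}\label{eq:prod}
e^{x-x^2}\le1+x\qquad\text{for $x\ge-1/2$.}
\end{equation}
The second is the Gibbs variational inequality: for distributions $p,q$ and any function $\phi$,
\begin{equation}\label{eq:gibbs}
\ex_q[\phi]-\KL(q\|p)\le\ln\ex_p[e^\phi].
\end{equation}

Fix a round $t$ and a module with $\cQ_t\neq\emptyset$. Let $p=p_t$ and $q\in\cQ_t$. Define $x$, $h$ and $y\in\reals^t$ by
\[
x=\kappa\,p^\top r_t\in[-\tfrac12,\tfrac12],\qquad h=\tfrac12-x\in[0,1],\qquad y_s=\kappa\,(q-p)^\top r_s .
\]
As $p$ maximizes $J_{t-1}$ over the convex set $\cQ_t$, the one-sided derivative of $J_{t-1}$ at $p$ towards $q$ is at most zero. The entropy term would make this derivative $+\infty$ if $q$ had mass outside the support of $p$, so $q$ has no such mass. Expanding the quadratic and entropy terms exactly around $p$ therefore gives
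\[
J_{t-1}(q)-J_{t-1}(p)\le-\sum_{s<t}y_s^2-\frac{2\kappa}{\eta}\KL(q\|p).
\]
Since $\kappa\,q^\top r_t=x+y_t$, definition \eqref{eq:score} gives
\[
J_t(q)-J_{t-1}(q)=x-x^2+2hy_t-y_t^2-\|a_t\|^2-2\kappa\eta\ex_q\big[(z_t^k)^2\big].
\]
Add these two relations. In the term $2hy_t$ substitute $y_t=a_t^\top y+\kappa(q-p)^\top z_t$, which follows from \eqref{eq:split}. This yields
\begin{align*}
J_t(q)-J_{t-1}(p)\le x-x^2&+\Big[2h\,a_t^\top y-\|y\|^2-\|a_t\|^2\Big]\\
&+\frac{2\kappa}{\eta}\Big[\ex_q\big[h\eta z_t^k-(\eta z_t^k)^2\big]-\KL(q\|p)-\ex_p\big[h\eta z_t^k\big]\Big].
\end{align*}
The first bracket is at most zero because $h\in[0,1]$. In the second, $(\eta z_t^k)^2\ge(h\eta z_t^k)^2$, and $|h\eta z_t^k|\le1/2$ on the support of $p$. By \eqref{eq:gibbs} and \eqref{eq:prod} the second bracket is thus at most $\ln(1+\ex_p[h\eta z_t^k])-\ex_p[h\eta z_t^k]\le0$. Applying \eqref{eq:prod} to $x$, we conclude that
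\begin{equation}\label{eq:onestep}
\max_{q\in\cQ_t}e^{J_t(q)}\le e^{J_{t-1}(p_t)}\big(1+\kappa\,p_t^\top r_t\big).
\end{equation}
Now average over modules. By \eqref{eq:alg} the terms containing $r_t$ add up to a multiple of $w_t^\top r_t=0$. The remaining terms add up to at most $\Phi_{t-1}$, because $p_t\in\cQ_{t-1}$. Finally $J_0\le0$, so $\Phi_0\le1$, and all the expectations are finite by induction.
\end{proof}

We now fix $\gamma$. For all integers $j,l\ge1$, Section~\ref{sec:rules} defines two splitting rules with rate $\eta=2^{-j}$ and a further parameter $2^{l-1}$. We pair each of these with every $\kappa=2^{-i}$, $i\ge1$, and set
\[
\gamma(m)=\frac{1}{2\,i(i+1)\,j(j+1)\,l(l+1)},
\qquad\qquad
\Clr=1+6\ln\log_2(16T).
\]
Then $-\ln\gamma(m)\le\Clr$ whenever $2^i,2^j,2^l\le8T$.

\begin{lemma}\label{lem:tuned}
Consider either splitting rule with indices $2^j,2^l\le8T$. For all $q\in\cQ_T$ and $c\ge N_T+\Clr$,
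\[
R_T^q\le\tfrac52\sqrt{W_T^q\,c}+2c+2\eta U_T^q+\frac{2\KL(q)}{\eta}.
\]
\end{lemma}
\begin{proof}
Write $W=W_T^q$. If $W\le4c$, take $\kappa=1/2$, for which $\kappa W+c/\kappa\le\sqrt{Wc}+2c$. Otherwise take the grid point with $\kappa\sqrt{W/c}\in(\frac12,1]$, for which $\kappa W+c/\kappa\le\frac52\sqrt{Wc}$. In both cases $2^i\le2\sqrt T$, since $c\ge1$ and $W\le T$. Now apply \eqref{eq:generic}.
\end{proof}

\paragraph{Discussion}
With this countable prior the algorithm needs no horizon. If a horizon $T$ is known, the modules with an index above $\log_2(8T)$ can be deleted without affecting any bound up to time $T$. This leaves $O(\log^3T)$ modules. In round $t$ each of them solves two convex problems, one in $K$ variables and one in $t$ variables, and we assume that these are solved exactly. This is more work than Squint's $O(K)$ operations per round.

Our constants are larger than Squint's, but Squint's can be kept as well. Its terms $e^{\kappa R_T^k-\kappa^2V_T^k}$ satisfy \eqref{eq:onestep} with the point mass on $k$ as proposal, so they can be given half of the prior mass in \eqref{eq:alg}. This adds $\ln2$ to $\Clr$, and the bounds of \citet{KvE15} for proper priors then also hold, with $\pi(\cK)$ halved.

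\section{Two Choices of the Splitting Rule}\label{sec:rules}
By Lemma~\ref{lem:tuned}, we need rules that keep both $U_T^q$ and $N_T$ small. Both of our rules rest on the next lemma, which is a form of the familiar analysis of online ridge regression \citep{Vovk01,ZK10}. All remaining proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:chol}
Let $M\succeq I$ be a symmetric $T\times T$ matrix with leading $t\times t$ blocks $M_t$, and set $a_t=(I-M_t^{-1})e_t\in\reals^t$. For $x\in\reals^T$ let $z_t=x_t-a_t^\top x_{1:t}$ and $Q_t=x_{1:t}^\top M_t^{-1}x_{1:t}$, with $Q_0=0$. Then $Q_t$ is non-decreasing in $t$, and
\[
\sum_{t=1}^T\|a_t\|^2\le\ln\det M,\qquad
\sum_{t=1}^Tz_t^2\le Q_T,\qquad
|z_t|\le|x_t|+\sqrt{(M_{tt}-1)\,Q_{t-1}} .
\]
\end{lemma}

\subsection{Factors of the Prior}
Let $G_T=\ex_{\pi(k)}[r^k(r^k)^\top]$. This $T\times T$ matrix has trace at most $T$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its orthonormal eigenvectors by $\psi_1,\psi_2,\ldots$. For $\lambda>0$ define
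\begin{align}
D_T(\lambda)&=\ln\det(I+G_T/\lambda)=\sum_i\ln\Big(1+\frac{\mu_i}{\lambda}\Big),\notag\\
V_T^k(\lambda)&=(r^k)^\top(I+G_T/\lambda)^{-1}r^k=\sum_i\frac{\lambda}{\lambda+\mu_i}\,(\psi_i^\top r^k)^2,\label{eq:spectral}
\end{align}
and $V_T^q(\lambda)=\ex_{q(k)}[V_T^k(\lambda)]$. So $V_T^k(\lambda)$ discounts the variance along the principal components with $\mu_i\gg\lambda$. By the usual formula for the value of a ridge regression,
\begin{equation}\label{eq:ridge}
V_T^k(\lambda)=\min_{\beta\in\reals^K}\Big\{\big\|r^k-\ex_{\pi(j)}[\beta_jr^j]\big\|^2+\lambda\ex_{\pi(j)}[\beta_j^2]\Big\}.
\end{equation}

The \emph{ridge rule} with parameter $\lambda=2^{l-1}$ uses
\[
a_t=\big(I-(I+G_t/\lambda)^{-1}\big)e_t,
\qquad
\cA_t=\Big\{k:\ \eta\Big(1+\sqrt{V_{t-1}^k(\lambda)/\lambda}\Big)\le\tfrac12\Big\},
\]
with $V_0^k(\lambda)=0$. It leads to our main result.

\begin{theorem}[Factors of the Prior]\label{thm:ridge}
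For every loss sequence, every $T\ge1$, every distribution $q$ and every $\lambda\in[1,T]$, Factor Squint satisfies
\begin{equation}\label{eq:main}
R_T^q\le9\sqrt{V_T^q(\lambda)\KL(q)}+3\sqrt{W_T^q\big(D_T(\lambda)+\Clr\big)}+8B\KL(q)+3\big(D_T(\lambda)+\Clr\big),
\end{equation}
where $B=1+\max_{k:q(k)>0}\sqrt{V_T^k(\lambda)/\lambda}$.
\end{theorem}

At $\lambda=T$ we have $D_T(\lambda)\le1$ and $B\le2$, so that
\begin{equation}\label{eq:nofactors}
R_T^q\le9\sqrt{V_T^q\KL(q)}+3\sqrt{W_T^q(1+\Clr)}+16\KL(q)+3(1+\Clr).
\end{equation}
For $q=\pi(\cdot|\cK)$ this implies Theorem~4 of \citet{KvE15}, additive terms included, up to a constant factor. For a single expert and $\lambda\ge-\ln\pi(k)$, the factor $B$ only affects constants, because $(B-1)\KL(q)\le\sqrt{V_T^k(\lambda)\KL(q)}$.

As an illustration, suppose that $\ell_t^k=c_t+f_t^\top\theta^k+\varepsilon_t^k$ for unknown factors $f_t\in\reals^d$. Assume that the loadings are standardized, $\ex_\pi[\theta^k]=0$ and $\ex_\pi[\theta^k(\theta^k)^\top]=I$, and that $\|\varepsilon^k\|\le\sigma$ for all $k$, with $1\le\sigma^2\le T$. Let $H_k=1+\|\theta^k\|^2$, whose prior mean is $d+1$. The choice $\beta_j=1+(\theta^k)^\top\theta^j$ in \eqref{eq:ridge} cancels everything but the noise, and has $\ex_\pi[\beta_j^2]=H_k$. Hence $V_T^k(\sigma^2)\le5H_k\sigma^2$. Moreover $\sum_{i>d+1}\mu_i\le\sigma^2$, so $D_T(\sigma^2)\le(d+1)\ln(1+T/\sigma^2)+1$. The two square roots in \eqref{eq:main} are then of order
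\[
\sigma\sqrt{H_k\ln\frac1{\pi(k)}}+\sqrt{V_T^k\Big((d+1)\ln\Big(1+\frac{T}{\sigma^2}\Big)+\Clr\Big)} .
\]
The prior mass of the expert enters only at the scale of the noise.

\subsection{The Best Factors in Hindsight}
The ridge rule overlooks factors that have little prior mass. We would like to apply Lemma~\ref{lem:chol} with the best matrix $M$, but that matrix is only known at the end. We therefore choose $a_t$ greedily, treating the experts' residual variances as loads that have to be balanced. The exponential potential for online load balancing is due to \citet{AAFPW97}.

The \emph{balancing rule} with parameter $n=2^{l-1}$ keeps all experts active, and picks the $a_t$ that minimizes
\begin{equation}\label{eq:balance}
Z_t=\ex_{\pi(k)}\big[e^{\eta^2U_t^k+N_t/n}\big]
\qquad\text{subject to $\eta|z_t^k|\le\tfrac12$ for all $k$.}
\end{equation}
The objective is strictly convex and coercive in $a_t$, and $a_t=e_t$ is feasible, so the rule is well defined.

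\begin{theorem}[Factors in Hindsight]\label{thm:balance}
Consider any loss sequence and any $T\ge1$. Let $\sigma\ge1$ and the symmetric matrix $M\succeq I$ satisfy $(r^k)^\top M^{-1}r^k\le\sigma^2$ for all $k$, and put $D=\ln\det M$. Then for every $q$, Factor Squint satisfies
\begin{equation}\label{eq:hindsight}
R_T^q\le16\,\sigma\big(\KL(q)+1\big)+8\sqrt{W_T^q(D+\Clr)}+18(D+\Clr).
\end{equation}
In particular, if all trajectories are within distance $\sigma\ge1$ of a linear subspace of dimension $d$, then \eqref{eq:hindsight} holds with $D=d\ln(1+T/\sigma^2)$ and with $23$ in place of $16$.
\end{theorem}

If the loss sequences are within distance $\sigma$ of an affine subspace of dimension $d$, then the trajectories are within distance $\sigma$ of a linear subspace of dimension at most $d+1$, whatever the learner does. This gives \eqref{eq:intro.width}.

\section{Consequences and Lower Bounds}\label{sec:gains}

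\subsection{Gains over Squint}
No better analysis of Squint could give Theorem~\ref{thm:balance}. With its improper prior, Squint plays $w_{t+1}^k\propto\pi(k)\int_0^{1/2}e^{\eta R_t^k-\eta^2V_t^k}\,\mathrm d\eta$.

\begin{proposition}\label{prop:squint}
Let $T\ge1000$ and $T^2\le K\le e^T$, and let $\pi$ be uniform. There is a loss sequence on which Squint with the improper prior has $\max_kR_T^k\ge\frac1{64}\sqrt{T\ln K}-\frac14$, while Factor Squint has $\max_kR_T^k=O(\sqrt{T\ln\ln K}+\ln K)$.
\end{proposition}

When $\ln K$ is about $\sqrt T$, the two regrets are of order $T^{3/4}$ and at most $\sqrt{T\ln T}$.

For curved losses, polynomial gains already occur with polynomially many experts. Suppose that expert $k$ predicts $f_t^k\in[0,1]$ for an outcome $y_t\in[0,1]$, and that the learner predicts $\hat y_t=w_t^\top f_t$. Write $f_t^q=q^\top f_t$. The \emph{Kolmogorov widths} of the prediction sequences $f^k\in\reals^T$ are
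\[
\sigma_d=\min_{\dim E\le d}\ \max_k\ \dist(f^k,E),
\]
where $E$ ranges over linear subspaces. We run Factor Squint on the linearized losses $\ell_t^k=g_tf_t^k+\max\{-g_t,0\}\in[0,1]$, where $g_t=\hat y_t-y_t$.

\begin{corollary}[Square Loss]\label{cor:square}
For all data, all $q$ and all $d\ge0$,
\[
\sum_{t=1}^T\big((\hat y_t-y_t)^2-(f_t^q-y_t)^2\big)=O\Big((d+1)\ln(T+1)+(\sigma_d+1)\big(\KL(q)+1\big)\Big).
\]
If $\pi$ is uniform and the experts are the $T+1$ non-decreasing binary functions on $T\ge2$ ordered points, which are presented once each in any order, then the left-hand side is $O((T\ln T)^{1/3})$.
\end{corollary}

The second case is online isotonic regression. For it, \citet{KKM16} give a dedicated algorithm with regret $O(T^{1/3}\ln^{2/3}T)$, and a lower bound of order $T^{1/3}$. Factor Squint is not told that the experts are ordered. The corollary holds because the curvature of the loss cancels $W_T^q$. It does not cancel $V_T^q-W_T^q=\sum_tg_t^2\operatorname{Var}_{q(k)}(f_t^k)$, which can grow linearly, and this is why \eqref{eq:squint} stops at $\sqrt T$.

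\subsection{Optimality}
A learner can inflate $W_T^q$ by playing erratically. We therefore compare second-order guarantees through $\max_q(R_T^q-\kappa W_T^q)$, for each fixed $\kappa$. The next theorem determines the best value of this quantity for every symmetric family, up to one logarithm.

\begin{theorem}[Symmetric Families]\label{thm:lower}
Let $\{f^1,\ldots,f^K\}\subset[-1,1]^T$ be closed under negation, with Kolmogorov widths $\sigma_0,\sigma_1,\ldots$. Let $\kappa\in(0,1/3]$ satisfy $\sigma_0\ge8/\kappa$, and let $d$ be the largest integer with $\sigma_{d-1}\ge8d/\kappa$. Consider the loss sequences $\ell_t^k=\frac12(1-g_tf_t^k)$ with $g\in[-1,1]^T$.
\begin{enumerate}
\item[(a)] Every learner, even one that knows the family and $\kappa$, has
$\max_q(R_T^q-\kappa W_T^q)\ge d/(18\kappa)$ on one of these sequences.
\item[(b)] Factor Squint with uniform $\pi$ has
$\max_q(R_T^q-\kappa W_T^q)=O(d\ln(KT)/\kappa)$ on all of them.
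\end{enumerate}
\end{theorem}

The residual scale multiplies $\sqrt{\KL(q)}$ in the main term of Theorem~\ref{thm:ridge}, but it multiplies $\KL(q)$ in Theorem~\ref{thm:balance}. The larger exponent is unavoidable when the factors are chosen in hindsight.

\begin{proposition}\label{prop:exponent}
Let $0<\alpha<1$. Whatever the constants, no learner satisfies the subspace bound of Theorem~\ref{thm:balance} with $\sigma(\KL(q)+1)$ replaced by $\sigma(\KL(q)+1)^\alpha+\KL(q)$.
\end{proposition}

\section{\emph{Component Factor Squint}: a Method for Combinatorial Games}\label{sec:comb}
Now the learner plays $u_t$ in a closed convex set $\cU\subseteq[0,1]^K$, sees $\ell_t\in[-1,1]^K$, and pays $u_t^\top\ell_t$. Following \citet{KvE15}, we attach to coordinate $k$ the two regrets $r_t^{k,1}=(u_t^k-1)\ell_t^k$ and $r_t^{k,0}=u_t^k\ell_t^k$. For a comparator $v\in\cU$ and a prior vector $\pi\in(0,1)^K$, let
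\begin{align*}
R_T^v&=\sum_t(u_t-v)^\top\ell_t,
&V_T^v&=\sum_{t,k}\Big(v^k(r_t^{k,1})^2+(1-v^k)(r_t^{k,0})^2\Big),\\
W_T^v&=\sum_t\big((u_t-v)^\top\ell_t\big)^2,
&\Delta(v)&=\sum_k\Big(v^k\ln\frac{v^k}{\pi^k}+(1-v^k)\ln\frac{1-v^k}{1-\pi^k}\Big).
\end{align*}
Identify $v$ with the distribution $\bar v$ on $2K$ experts that gives mass $v^k/K$ to $(k,1)$ and mass $(1-v^k)/K$ to $(k,0)$. \emph{Component Factor Squint} is algorithm \eqref{eq:alg} on these experts and regrets, with prior $\bar\pi$, and with each $\cQ_t$ intersected with $\{\bar v:v\in\cU\}$. Its weight vector is a convex combination of the proposals. It therefore equals $\bar u_t$ for some $u_t\in\cU$, which the learner plays.

\begin{theorem}\label{thm:comb}
For every loss sequence, every $T\ge1$ and every $v\in\cU$, Component Factor Squint satisfies
\[
R_T^v\le9\sqrt{V_T^v\Delta(v)}+3\sqrt{W_T^v(1+\Clr)}+16\Delta(v)+3K(1+\Clr).
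\]
\end{theorem}

\paragraph{Discussion}
If each $\ell_t$ has at most $s$ non-zero entries, then $W_T^v\le sV_T^v$ by the Cauchy--Schwarz and Jensen inequalities. Taking $s=K$ recovers Theorem~8 of \citet{KvE15} up to constants. Sparse losses, or cancellation between coordinates, give a smaller main term. The additive term of order $K\Clr$ is present in both bounds.

\section{Conclusion and Future Work}\label{sec:conclusion}
We have separated the two costs in Squint's bound. The prior complexity is charged to the residual variance, and the factors and learning rates are charged to the variance of the averaged comparator. Both improvements come from using two rates and choosing the hints after the fact.

Several questions remain. The first is whether sketching can bring the running time close to Squint's. The second is whether the factors can be those of the reference set alone. At present, experts outside this set contribute to $D_T(\lambda)$ and constrain $M$. Finally, we do not know whether the factor $B$ in \eqref{eq:main} is needed, or how to close the logarithmic gap in Theorem~\ref{thm:lower}.

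\appendix
\section{Proofs}\label{app:proofs}

\subsection{Lemma~\ref{lem:chol}}
\begin{proof}
Let $M=LL^\top$ be the Cholesky factorization, with $L$ lower triangular, and put $u=L^{-1}x$. The leading blocks satisfy $M_t=L_tL_t^\top$ and $u_{1:t}=L_t^{-1}x_{1:t}$. Hence $Q_t=\sum_{s\le t}u_s^2$, which is non-decreasing. Since $L_t^{-1}e_t=e_t/L_{tt}$, we have
\[
e_t^\top M_t^{-1}e_t=L_{tt}^{-2}
\qquad\text{and}\qquad
z_t=e_t^\top M_t^{-1}x_{1:t}=u_t/L_{tt}.
\]
The first identity and $M_t\succeq I$ give $L_{tt}\ge1$. The second then gives $\sum_tz_t^2\le Q_T$.

Next, $0\preceq I-M_t^{-1}\preceq I$, so
\[
\|a_t\|^2=e_t^\top(I-M_t^{-1})^2e_t\le e_t^\top(I-M_t^{-1})e_t=1-L_{tt}^{-2}\le\ln L_{tt}^2 .
\]
The right-hand sides sum to $\ln\det M$.

Finally, $|z_t|\le|L_{tt}u_t|=|x_t-\sum_{s<t}L_{ts}u_s|$, and $\sum_{s<t}L_{ts}^2=M_{tt}-L_{tt}^2\le M_{tt}-1$. The last claim follows from the Cauchy--Schwarz inequality.
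\end{proof}

\subsection{Theorem~\ref{thm:ridge}}
\begin{proof}
Let $\lambda'=2^{l-1}$ be the power of two in $[\lambda,2\lambda)$, so that $2^l<4T$. By \eqref{eq:spectral},
\begin{equation}\label{eq:round}
D_T(\lambda')\le D_T(\lambda),\qquad
V_T^k(\lambda')\le2V_T^k(\lambda),\qquad
V_T^k(\lambda')/\lambda'\le V_T^k(\lambda)/\lambda .
\end{equation}
Apply Lemma~\ref{lem:chol} with $M=I+G_T/\lambda'$ and $x=r^k$. Then $M_t=I+G_t/\lambda'$, $Q_t=V_t^k(\lambda')$ and $M_{tt}-1\le1/\lambda'$. So, for any rate, the ridge rule with parameter $\lambda'$ has nested active sets and satisfies the constraint in \eqref{eq:split}. The same argument shows this for every other parameter. The lemma also gives
\[
N_T\le D_T(\lambda')\le D_T(\lambda)
\qquad\text{and}\qquad
U_T^q\le v,\quad\text{where } v=V_T^q(\lambda')\le T .
\]

Abbreviate $A=\KL(q)$ and set
\[
\hat\eta=\min\Big\{\frac1{2B},\ \max\Big\{\sqrt{A/v},\ \frac1{2T}\Big\}\Big\},
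\]
reading $\sqrt{A/v}=\infty$ if $v=0$. Since $1\le B\le1+\sqrt T\le2T$, we have $\frac1{4T}\le\hat\eta\le\frac12$. There is therefore a grid point $\eta=2^{-j}\in(\hat\eta/2,\hat\eta]$, and it has $2^j\le8T$. By $\eta B\le1/2$, \eqref{eq:round} and the monotonicity of $V_t^k(\lambda')$ in $t$, all experts in the support of $q$ belong to $\cA_T$. Thus $q\in\cQ_T$. Moreover
\[
\eta v\le\sqrt{vA}+\tfrac12
\qquad\text{and}\qquad
A/\eta\le2A/\hat\eta\le4BA+2\sqrt{vA}.
\]
Lemma~\ref{lem:tuned} with $c=D_T(\lambda)+\Clr$ now gives
\[
R_T^q\le\tfrac52\sqrt{W_T^q\,c}+2c+6\sqrt{vA}+8BA+1 .
\]
This implies \eqref{eq:main}, because $v\le2V_T^q(\lambda)$, $6\sqrt2\le9$ and $c\ge1$.
\end{proof}

\subsection{Theorem~\ref{thm:balance}}
\begin{proof}
Since $(r^k)^\top M^{-1}r^k\le T$, we may assume $\sigma\le\sqrt T$. Since $R_T^q\le T$, we may assume $D\le T/2$. Consider the balancing rule with $\eta=2^{-j}\in(\frac1{4\sigma},\frac1{2\sigma}]$ and with $n=2^{l-1}$ the smallest power of two that is at least $\max\{1,4D\}$. Then $n\le\max\{1,8D\}$ and $2^j,2^l\le8T$.

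Let $\tilde a_t$ be the coefficients of Lemma~\ref{lem:chol} for $M$, and let $\tilde z_t^k$ be the residuals for $x=r^k$. Then $\sum_t(\tilde z_t^k)^2\le\sigma^2$ and $\sum_t\|\tilde a_t\|^2\le D$. In particular $\eta|\tilde z_t^k|\le1/2$, so $\tilde a_t$ is feasible in \eqref{eq:balance}. The numbers $o_t^k=\eta^2(\tilde z_t^k)^2+\|\tilde a_t\|^2/n$ are non-negative and satisfy $\sum_to_t^k\le\frac14+\frac14$. Hence
\[
\sum_{t=1}^T\big(e^{o_t^k}-1\big)\le e^{\sum_to_t^k}-1\le\sqrt e-1<\tfrac23
\qquad\text{for every $k$.}
\]

Let $X_t^k=\eta^2U_t^k+N_t/n$ be the exponents that the rule actually produces. They are non-decreasing in $t$. In each round the rule does at least as well as $\tilde a_t$, so
\[
Z_t-Z_{t-1}\le\ex_\pi\big[e^{X_{t-1}^k}(e^{o_t^k}-1)\big]\le\ex_\pi\big[e^{X_T^k}(e^{o_t^k}-1)\big].
\]
Summing over $t$ gives $Z_T-1\le\frac23Z_T$, that is, $Z_T\le3$. It follows that $N_T\le n\ln3\le9D+2$. By \eqref{eq:gibbs} it also follows that $\eta^2U_T^q\le\KL(q)+\ln3$, and so
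\[
2\eta U_T^q+\frac{2\KL(q)}{\eta}\le\frac2\eta\big(2\KL(q)+\ln3\big)\le16\,\sigma\big(\KL(q)+1\big).
\]
Lemma~\ref{lem:tuned} with $c=9(D+\Clr)$ now gives \eqref{eq:hindsight}.

For the subspace bound, let $P$ be the orthogonal projection onto the subspace and take $M=I+(T/\sigma^2)P$. Then $\ln\det M=d\ln(1+T/\sigma^2)$ and
\[
(r^k)^\top M^{-1}r^k\le\|r^k-Pr^k\|^2+\frac{\sigma^2}{T}\|Pr^k\|^2\le2\sigma^2 .
\]
Apply \eqref{eq:hindsight} with $\sqrt2\sigma$ in place of $\sigma$, and use $16\sqrt2\le23$.
\end{proof}

\subsection{Proposition~\ref{prop:squint}}
\begin{proof}
Let $\delta=\frac1{32}\sqrt{(\ln K)/T}\le\frac1{32}$. Expert $1$ has loss $\frac12-\delta-\xi_t/4$ with $\xi_t\in\{-1,1\}$, and all other experts have loss $\frac12$. Then $r_t^1=(1-w_t^1)(\delta+\xi_t/4)$. Run Squint, and choose each $\xi_t$ with sign opposite to that of $\sum_{s<t}(1-w_s^1)\xi_s$. This sum then stays in $[-1,1]$, so
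\begin{equation}\label{eq:drift}
\Big|R_t^1-\delta\sum_{s\le t}(1-w_s^1)\Big|\le\tfrac14 .
\end{equation}

We show by induction that $w_t^1\le\frac12$ for all $t\le T$. This is clear for $t=1$. If it holds through round $t$, then $|r_s^1|\ge\frac7{64}$ for $s\le t$, so $V_t^1\ge t/100$. Together with \eqref{eq:drift}, this gives for all $\eta\ge0$
\[
\eta R_t^1-\eta^2V_t^1\le\frac{25(\delta t+1/4)^2}{t}\le50\delta^2T+4\le\frac{\ln K}{20}+4 .
\]
The integral in the weight of expert $1$ is therefore at most $\frac12e^4K^{1/20}$. Every other expert has $R_t^k\ge-t$ and $V_t^k\le t$. Restricting its integral to $\eta\le\frac1{2t}$ shows that the integral is at least $\frac1{2eT}$. Hence
\[
\frac{w_{t+1}^1}{1-w_{t+1}^1}\le\frac{e^5\,T\,K^{1/20}}{K-1}\le\frac{e^5K^{11/20}}{K-1}\le1,
\]
as $K\ge10^6$. This completes the induction, and \eqref{eq:drift} gives $R_T^1\ge\delta T/2-\frac14$.

When Factor Squint is run on the same losses, there are only two distinct trajectories. Apply the subspace bound of Theorem~\ref{thm:balance} with $d=2$ and $\sigma=\max\{1,\sqrt T/\ln K\}$. Both $D$ and $\Clr$ are $O(\ln\ln K)$, and $\sigma(\ln K+1)=O(\sqrt T+\ln K)$.
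\end{proof}

\subsection{Corollary~\ref{cor:square}}
\begin{proof}
We have $r^k=\diag(g)(\hat y-f^k)$ with $|g_t|\le1$, and
\[
(\hat y_t-y_t)^2-(f_t^q-y_t)^2=2g_t(\hat y_t-f_t^q)-(\hat y_t-f_t^q)^2\le2\,q^\top r_t-(q^\top r_t)^2 .
\]
So the square loss regret is at most $2R_T^q-W_T^q$. Let $E$ attain $\sigma_d$. All trajectories are within distance $\sigma_d$ of the subspace $\diag(g)(\reals\hat y+E)$, whose dimension is at most $d+1$. The first claim follows from Theorem~\ref{thm:balance} with $\sigma=\sigma_d+1$, because $16\sqrt{Wc}-W\le64c$ and $\Clr=O(\ln(T+1))$.

For the second claim, number the experts $0,\ldots,T$ by the position of their jump. Trajectories $r^j$ and $r^k$ differ in at most $|j-k|$ rounds, by at most $1$ in each, so $\|r^j-r^k\|^2\le|j-k|$.

We first bound $D_T(\lambda)$. For an integer $d\ge1$, there are at most $d+1$ experts whose number is a multiple of $\lceil T/d\rceil$. Every trajectory is within squared distance $T/d$ of one of theirs. Hence $\sum_{i>d+1}\mu_i\le T/d$, and so $\mu_{2d+1}\le T/d^2$. Together with $\mu_1\le T$ this gives $\mu_i\le16T/i^2$ for all $i$. Let $\nu=(T\ln T)^{1/3}\in[1,\sqrt T]$ and $\lambda=T/\nu^2\in[1,T]$. Then
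\[
D_T(\lambda)\le\int_0^\infty\ln\big(1+16\nu^2/x^2\big)\,\mathrm dx=O(\nu).
\]

Next we bound $V_T^k(\lambda)$. Let $h=\lceil T/\nu\rceil$. In \eqref{eq:ridge}, take $\beta_j=(T+1)/h$ on $h$ consecutive experts that include $k$, and $\beta_j=0$ elsewhere. This gives $V_T^k(\lambda)\le h+\lambda(T+1)/h\le4T/\nu$, and hence $B\le1+2\sqrt\nu$. As $\KL(q)\le\ln(T+1)$, Theorem~\ref{thm:ridge} yields
\[
2R_T^q-W_T^q=O\Big(\sqrt{(T\ln T)/\nu}+\nu+\sqrt\nu\ln T+\Clr\Big)=O(\nu).\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:lower}}
\begin{proof}
For (b), the maximality of $d$ gives $\sigma_d<8(d+1)/\kappa\le16d/\kappa$. Writing $\hat f_t=w_t^\top f_t$, we have $r^k=\frac12\diag(g)(f^k-\hat f)$. So all trajectories are within distance $\sigma=16d/\kappa$ of a subspace of dimension at most $d+1$. The claim follows from Theorem~\ref{thm:balance}, using $\KL(q)\le\ln K$ and $8\sqrt{Wc}-\kappa W\le16c/\kappa$.

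For (a), we reduce to sequential coding and use the argument of \citet{Sht87}. By conditioning on any internal randomness we may assume that the learner is deterministic. Let $\theta=3\kappa/2\le\frac12$. For $\xi\in\{-1,1\}^T$, play
\[
g_t=\frac{\xi_t}{2(1+\theta\xi_t\hat f_t)}\in[-1,1].
\]
Then $\hat f_t$ is a function of $\xi_1,\ldots,\xi_{t-1}$. Therefore
\[
\hat P(\xi)=\prod_t\frac{1+\theta\xi_t\hat f_t}{2}
\qquad\text{and}\qquad
P_q(\xi)=\prod_t\frac{1+\theta\xi_tf_t^q}{2}
\]
are probability distributions. The $t$-th factor of $P_q/\hat P$ equals $1+4\theta\,q^\top r_t$ and lies in $[\frac13,3]$. Since $\ln(1+x)\le x-x^2/6$ for $-1<x\le2$, we get $\ln(P_q(\xi)/\hat P(\xi))\le6\kappa(R_T^q-\kappa W_T^q)$. A maximum over $\xi$ is at least an average under $\hat P$, so
\begin{equation}\label{eq:shtarkov}
\max_\xi\max_q\,\big(R_T^q-\kappa W_T^q\big)\ge\frac1{6\kappa}\ln\sum_\xi\max_qP_q(\xi).
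\end{equation}

Next we find many well separated mixtures. Let $s=8d/\kappa$. Because $\sigma_{d-1}\ge s$, we can successively pick $d$ members of the family, each at distance at least $s$ from the span of the earlier ones. By symmetry, the set of mixtures $f^q$ contains the convex hull of these vectors and their negatives. This hull has $d$-dimensional volume at least $(2s)^d/d!\ge(2s/d)^d$. A $d$-dimensional ball of radius $\epsilon=s/(5\sqrt d)$ has volume at most $\epsilon^d(18/d)^{d/2}$. The balls around a maximal $\epsilon$-separated subset cover the hull, so this subset has at least $(10/\sqrt{18})^d\ge2^d$ points. Let $P_1,\ldots,P_n$ be the distributions $P_q$ for $n=2^d$ of these points.

For $a,b\in[-1,1]$,
\[
\Big(\tfrac12\sqrt{(1+a)(1+b)}+\tfrac12\sqrt{(1-a)(1-b)}\Big)^2
=\frac{1+ab+\sqrt{(1-a^2)(1-b^2)}}{2}\le1-\frac{(a-b)^2}{4}.
\]
Multiplying over rounds, we obtain for $i\ne j$
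\[
\sum_\xi\sqrt{P_i(\xi)P_j(\xi)}\le e^{-\theta^2\epsilon^2/8}=e^{-18d/25}\le\frac1n .
\]
Non-negative numbers satisfy $\max_ix_i\ge\sum_ix_i-\sum_{i<j}\sqrt{x_ix_j}$. Hence
\[
\sum_\xi\max_iP_i(\xi)\ge n-\binom n2\frac1n=\frac{n+1}{2}\ge2^{d/2}.
\]
So the right-hand side of \eqref{eq:shtarkov} is at least $d\ln2/(12\kappa)\ge d/(18\kappa)$.
\end{proof}

\subsection{Proposition~\ref{prop:exponent}}
\begin{proof}
We use a halving construction in the style of \citet{BPS09}. Take $K=2^n$ experts with the uniform prior, and $T=n^2$ rounds divided into $n$ blocks of length $n$. Initially all experts are alive. In each block, split the living experts into two halves, which receive losses $(1+\xi_t)/2$ and $(1-\xi_t)/2$ for independent uniform signs $\xi_t$. Dead experts receive loss $\frac12$. At the end of the block the worse half dies, with ties broken arbitrarily.

Any learner has expected loss $T/2$. By Khintchine's inequality, $\ex|\xi_1+\cdots+\xi_n|\ge\sqrt{n/2}$, so the last survivor has expected loss at most $T/2-n^{3/2}/\sqrt8$. On some sequence the regret to the survivor is therefore at least $n^{3/2}/\sqrt8$.

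Let $d=\lceil n^\alpha\rceil$, and partition the blocks into $d$ groups of at most $\lceil n/d\rceil$ consecutive blocks. Consider the centered loss sequence $(\ell_t^k-\frac12)_t$ of an expert that dies. It equals the survivor's on the groups before the one in which the expert dies, and it vanishes on the groups after that one. So it is within squared distance $n\lceil n/d\rceil/4\le n^2/d$ of the span of the $d$ restrictions of the survivor's centered sequence to the groups. All trajectories are thus within distance $\sigma=n/\sqrt d$ of a subspace of dimension at most $d+1$. The supposed bound would give regret
\[
O\big(n^{1+\alpha}/\sqrt d+n+n\sqrt{d\ln n}+d\ln n\big)=O\big(n^{1+\alpha/2}\sqrt{\ln n}\big),
\]
which is a contradiction for large $n$.
\end{proof}

\subsection{Theorem~\ref{thm:comb}}
\begin{proof}
The proofs of Lemmas~\ref{lem:potential} and~\ref{lem:tuned} and of Theorem~\ref{thm:ridge} use only three properties of the game: the entries of $r_t$ lie in $[-1,1]$, the weights satisfy $w_t^\top r_t=0$, and the sets $\cQ_t$ are nested, compact and convex. Here $\bar v^\top r_t=(u_t-v)^\top\ell_t/K$, which vanishes at $v=u_t$, so all three properties hold. Hence \eqref{eq:main} and \eqref{eq:nofactors} hold for $q=\bar v$ with $v\in\cU$. For this $q$,
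\[
R_T^q=R_T^v/K,\qquad V_T^q=V_T^v/K,\qquad W_T^q=W_T^v/K^2,\qquad\KL(\bar v\|\bar\pi)=\Delta(v)/K .
\]
Multiplying \eqref{eq:nofactors} by $K$ gives the result.
\end{proof}

\end{document}
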